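# Exact Latent Classification Models: One Mapping for All Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent classification model the class acts on a Naïve Bayes layer of latent variables, and one mapping, shared by all classes, turns these variables into attributes. We determine which problems with finitely many classes can be represented *exactly* when the mapping may be non-linear. With non-degenerate Gaussian latent variables, they are the problems in which all pairs of classes have finite Rényi divergence of some order above one. Two latent variables then suffice, for any number of classes and attributes. If the class densities are also smooth and positive on $\mathbb R^n$, the mapping can be a diffeomorphism of $\mathbb R^{n+1}$ followed by a projection or, for $n\ge2$, a local diffeomorphism of $\mathbb R^n$. None of these three dimensions can be lowered in general. If one latent variable may be non-Gaussian, such smooth mappings produce every family of smooth positive densities, with arbitrarily small loss of class information. The main tool is an extension of Moser's theorem to several densities at once.

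**Keywords:** classification, Naïve Bayes, latent variables, simultaneous transport, comparison of experiments

## 1. Introduction

A generative classifier describes each class by a distribution over the attributes and predicts with Bayes' rule. The Naïve Bayes classifier takes the attributes to be independent within each class and, in continuous domains, usually Gaussian. Observed attributes seldom satisfy either assumption.

Langseth and Nielsen (2005) proposed to impose the two assumptions on latent variables instead. In their linear *latent classification model* (LCM), a single linear mapping takes the latent variables to the attributes, so all class information passes through the Naïve Bayes layer. They show that $nK$ latent variables can represent $K$ Gaussian classes in $\mathbb R^n$. For other distributions they add a mixture variable and prove an approximation result. However, the mixture variable is a child of the class, and that proof sets all loadings to zero. The Naïve Bayes layer is thus bypassed, and it remains to be seen what the layer itself can express.

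In this paper we keep the Naïve Bayes layer as the only route from the class to the attributes, and let the shared mapping be non-linear. For smooth positive class densities and $n\ge2$, we prove that the independence assumption is then no restriction, even if the mapping must be smooth and locally invertible. The Gaussian assumption amounts to exactly one condition on the tails of the likelihood ratios. Both results follow from a general theorem that replaces a mixture variable by a smooth deterministic mapping, for all classes at once. The results concern representation. They give no bounds on the derivatives of the mapping and no learning algorithm.

## 2. Shared mappings in continuous domains

Let the class $Y$ take values in $\{1,\dots,K\}$, where $K\ge2$. The attributes $X\in\mathbb R^n$ have class distributions $P=(P_1,\dots,P_K)$, and the latent variables $Z\in\mathbb R^q$ have class distributions $Q=(Q_1,\dots,Q_K)$. We treat $P$ and $Q$ as $\mathbb R^K$-valued measures, with densities $p$ and $g$. We call $Q$ a *Naïve Bayes model* if every $Q_y$ is a product distribution, and *Gaussian* if all factors are Gaussian with positive variance. (Zero variances would allow $Z$ to reveal the class.) Smooth means $C^\infty$.

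We write $P=f_\#Q$ if $f(Z)$ has distribution $P_y$ in class $y$, for every $y$. We write $P=\kappa Q$ if the same holds for a Markov kernel $\kappa$, that is, for a randomized mapping. Kernels include mappings with sensor noise.

For a single class the existence of $f$ is classical. Any smooth positive density on $\mathbb R^n$ is the image of a Gaussian under a diffeomorphism (Rosenblatt, 1952; see also Hyvärinen & Pajunen, 1999). Moser (1965) and Greene and Shiohama (1979) prove the corresponding results on manifolds. With two classes this fails.

*Example 1.* Let $p_1$ be standard Gaussian, and let $p_2\propto p_1e^{h}$ with $h(x)=x_1e^{-|x|^2}$. The function $h$ has exactly two critical points, its maximum and its minimum. Suppose that a diffeomorphism $f$ of $\mathbb R^n$ carries a Naïve Bayes model to $P$. It preserves likelihood ratios, so $h(f(z))=\sum_i h_i(z_i)$. Each $h_i$ attains its maximum and its minimum at different points. This gives at least $2^n$ critical points, which is impossible for $n\ge2$. For a Gaussian model the case $n=1$ is excluded too, since $h\circ f$ would be a bounded non-constant polynomial.

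Earlier work on several classes follows two lines. The first allows irregular mappings. The relation $P=\kappa Q$ is the ordering of experiments of Blackwell (1953). Dvoretzky, Wald, and Wolfowitz (1951) replace a kernel with finitely many outputs by a measurable mapping when $Q$ has no atoms. Shen et al. (2019) and Wang and Zhang (2022) obtain measurable mappings for general outputs when the source contains suitable auxiliary randomness.

The second line assumes an injective mapping and shows that, under further conditions, the latent variables are essentially unique (Khemakhem et al., 2020; Sorrenson, Rother, & Köthe, 2020). It takes the existence of the model as given. Extra coordinates (Huang, Dinh, & Courville, 2020) and space-filling mappings (Bailey & Telgarsky, 2018) have been used to approximate a single distribution. We know of no earlier general existence theorem for an exact smooth mapping shared by several classes.

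## 3. Exact latent classification models

Example 1 rules out diffeomorphisms, so we consider two mild relaxations. A mapping $f:\mathbb R^q\to\mathbb R^n$ is *regular* if either

- $q=n\ge2$ and $f$ is a smooth local diffeomorphism, or
- $q>n$ and $f$ is a smooth diffeomorphism of $\mathbb R^q$ followed by projection on the first $n$ coordinates.

### 3.1. The Gaussian generative model

The Rényi divergence of order $\alpha>1$ is
$$D_\alpha(P_y\|P_{y'})=\frac1{\alpha-1}\log\int\Big(\frac{dP_y}{dP_{y'}}\Big)^{\alpha}dP_{y'},$$
and it is infinite unless $P_y\ll P_{y'}$. It determines the expressive power of the Gaussian model. (The proofs for this section are in Appendix A.)

**Theorem 2.** *For distributions $P_1,\dots,P_K$ on $\mathbb R^n$ the following are equivalent.*

*(a) $P=\kappa Q$ for a kernel $\kappa$ and a Gaussian Naïve Bayes model $Q$ on some $\mathbb R^q$.*

*(b) There is an $\alpha>1$ such that $D_\alpha(P_y\|P_{y'})<\infty$ for all $y,y'$.*

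*(c) $P=f_\#Q$ for a Borel mapping $f$ and a Gaussian Naïve Bayes model $Q$ on $\mathbb R^2$.*

*Suppose that these conditions hold. If the $P_y$ have continuous positive densities, then $f$ in (c) can be chosen continuous. If they have smooth positive densities, then for every $q\ge\max(n,2)$ we have $P=f_\#Q$ for a regular $f$ and a Gaussian Naïve Bayes model $Q$ on $\mathbb R^q$.*

*All of this remains true if the latent variances are required to be the same in all classes and (b) is replaced by*

*(b′) there is a $C$ such that $D_\alpha(P_y\|P_{y'})\le C\alpha$ for all $\alpha>1$ and all $y,y'$.*

Condition (b) holds, for instance, for all finite mixtures of non-singular Gaussians. Condition (b′) also defines concentrated differential privacy (Bun & Steinke, 2016), and Dong, Roth, and Su (2022) compare two distributions with a Gaussian pair in that setting.

The dimensions in the theorem are optimal. A smooth mapping with $q<n$ has an image of measure zero, and Example 1 shows that a diffeomorphism needs the extra coordinate. Under (b), one latent variable is not enough in (c), even for two classes.

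*Example 3.* Let $X_1$ have density proportional to $(e^{x}+e^{-2x})^{-1}$ in class 1, and the reflected density in class 2. Let the other attributes be independent standard Gaussians. Then $p_1/p_2=e^{x_1}$, so both Rényi divergences are finite exactly when $\alpha<2$. For two univariate Gaussians, $D_2$ is finite when the first has the smaller or equal variance. Kernels do not increase $D_2$, so $q=1$ is impossible.

In the proof of Theorem 2, the parameters of $Z_3,\dots,Z_q$ can be chosen freely. Consider data generated by a diffeomorphism from $n\ge3$ class-dependent Gaussian latent variables. The same data are generated by a local diffeomorphism from a model in which only two latent variables depend on the class. Hence injectivity in the uniqueness results of Section 2 cannot be weakened to local injectivity.

### 3.2. The general generative model

The latent variables in Theorem 2 may carry much more class information than the attributes. Freeing one marginal distribution makes this excess arbitrarily small, and it also removes condition (b).

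**Theorem 4.** *Let the $P_y$ have smooth positive densities on $\mathbb R^n$, let $q\ge\max(n,2)$, and let $0<\epsilon<1$. Then $P=f_\#Q$ for a regular $f$ and a Naïve Bayes model $Q$ with smooth positive densities, in which $Z_2,\dots,Z_q$ are standard Gaussian in every class. Moreover, there is a kernel $\kappa$ such that $\kappa P_y$ is within total variation distance $\epsilon$ of $Q_y$ for every $y$.*

In particular, under any class prior, the error of the Naïve Bayes classifier on $Z$ is within $\epsilon$ of the Bayes error on $X$.

We can also fix the latent model in advance. The next result says that, up to arbitrarily small label noise, Blackwell's ordering is the only obstacle to a regular mapping. Its hypothesis on $Q$ holds, for example, for unit-covariance Gaussians whose means are distinct vertices of a polytope.

**Theorem 5.** *Let $Q$ on $\mathbb R^q$ and $P$ on $\mathbb R^n$ have smooth positive densities, where $q\ge\max(n,2)$. Assume that $g_y/\sum_{y'\ne y}g_{y'}$ is unbounded for every $y$. Put*
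$$P^\epsilon_y=(1-\epsilon)P_y+\frac\epsilon K\sum_{y'}P_{y'}.$$
*Then $P=\kappa Q$ for some kernel $\kappa$ if and only if, for every $0<\epsilon<1$, there is a regular $f$ with $P^\epsilon=f_\#Q$.*

## 4. Constructing the mapping

The constructions have two stages. We first build a model $Y\to Z\to M\to X$, in which the mixture variable $M$ is a child of the latent variables rather than of the class. We then eliminate $M$.

### 4.1. Introducing a mixture variable

A *link* from $g$ to $p$ consists of countably many Borel functions $\theta_a\ge0$ on $\mathbb R^q$ with sum one, and probability densities $\nu_a$ on $\mathbb R^n$, such that
$$p=\sum_a v_a\nu_a,\qquad v_a=\int\theta_a\,g\in\mathbb R^K .$$
Here $\theta_a(z)$ is the probability of $M=a$ given $Z=z$, and $\nu_a$ is the density of $X$ given $M=a$. The link is *smooth* if:

- (L1) every $\nu_a$ is smooth and has compact support;
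- (L2) on each compact set, all but finitely many $\theta_a$ vanish;
- (L3) for every $x$, the vectors $v_a$ with $\nu_a(x)>0$ span $\mathbb R^K$.

### 4.2. Eliminating the mixture variable

Put $I=[1/8,7/8]$. For a closed axis-parallel cube $B\subset\mathbb R^n$, let $\pi_B:I^q\to B$ be the projection on the first $n$ coordinates, followed by scaling and translation onto $B$. A *sheet over $B$* of a smooth submersion $F:\mathbb R^q\to\mathbb R^n$ is a smooth orientation-preserving embedding $\iota:I^q\to\mathbb R^q$ with $F\circ\iota=\pi_B$. We say that $F$ has *remote sheets* if every cube has a sheet outside any given bounded set.

**Theorem 6.** *Let $q\ge2$, let $F$ have remote sheets, and let $g$ be a vector of smooth probability densities on $\mathbb R^q$. If there is a smooth link from $g$ to $p$, then $(F\circ\Phi)_\#g=p$ for a smooth diffeomorphism $\Phi$ of $\mathbb R^q$. If $n=1$ and the $\nu_a$ in (L1) are only continuous, the same holds with a $C^1$ diffeomorphism.*

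Suitable choices of $F$ make $F\circ\Phi$ regular for every $q\ge\max(n,2)$.

*Example 7.* For $q>n$ the coordinate projection has remote sheets. For $q=n=2$, take a smooth, even, $2\pi$-periodic real function $\lambda$ that vanishes on $[-\pi/2,\pi/2]$ and satisfies $\int_0^{2\pi}\lambda(r)\cos r\,dr=-1$. Identify the target with $\mathbb C$ and put
$$F(u,w)=e^{u+iw}+\int_0^w\lambda(r)e^{ir}\,dr .$$
The Jacobian is $e^{2u}>0$. On the strip $|w-2\pi k|<\pi/2$ we have $F=e^{u+iw}-k$, which is a diffeomorphism onto the half-plane $\operatorname{Re}x>-k$. Letting $k\to\infty$ gives remote sheets. For $q=n>2$, take the product of $F$ with the identity.

The proof of Theorem 6 is in Appendix B. It cuts the latent density into small bumps, within each of which the class proportions are nearly constant. It then moves each bump to a sheet over the appropriate part of the attribute space, and closes the cuts. Finally, it removes the remaining error exactly by deforming $K$ groups of sheets independently. This supplies $K$ unknown deformations for the $K$ class equations, where an injective mapping would have only one.

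## 5. Conclusion

We have characterized the classification problems that a Gaussian Naïve Bayes layer and one shared mapping represent exactly. For smooth positive densities in at least two dimensions, a locally invertible mapping is enough. With such a mapping the independence assumption excludes nothing, and the Gaussian assumption excludes exactly the problems that violate (b). The mappings constructed here are complicated, and it remains open how much can be represented under a prescribed Lipschitz bound.

## Appendix A: Proofs

We write $v(y)$ for the $y$th entry of a vector, $\mathbf e_y$ for the unit vectors, and $\mathbf 1$ for the vector of ones.

**Lemma 8.** *Let $b\ge1$, and let $v_1,\dots,v_K\in\mathbb R^K$ satisfy $d_y:=v_y(y)>0$ and $0\le v_y(y')\le d_y/(4Kb)$ for $y'\ne y$. Then these vectors form a basis. In it, every positive vector $w$ with $\max w\le b\min w$ has coordinates $0<c_y\le w(y)/d_y$.*

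**Proof:** With $x(y)=d_yc_y$, the equation $w=\sum c_yv_y$ reads $(\mathrm{Id}+E)x=w$, where $E$ has non-negative entries and row sums at most $1/(4b)$. So the matrix is invertible, $\|x\|_\infty\le\frac43\max w$, and $\|x-w\|_\infty\le\frac13\min w$. Hence $x>0$, and $x=w-Ex\le w$. □

**Proof of Theorem 2:** Clearly (c) implies (a). Two non-singular Gaussians have finite $D_\alpha$ for $\alpha$ near one, and $D_\alpha$ is proportional to $\alpha$ when their covariances agree. Kernels do not increase $D_\alpha$ (van Erven & Harremoës, 2014). So (a) implies (b), or (b′) in the case of equal variances. We now assume (b) or (b′).

*Levels in the attribute space.* Let $\bar P=\sum_yP_y$. The $P_y$ are mutually absolutely continuous, so they have positive densities $p_y$ with respect to $\bar P$. In the continuous and smooth cases we use the Lebesgue densities instead. Put $r=\max_yp_y/\min_yp_y$. For $\delta>0$,
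$$\int r^\delta\,d\bar P\le K\sum_{y,y'}\exp\big(\delta D_{1+\delta}(P_y\|P_{y'})\big).$$
For a large enough $b$, Markov's inequality therefore gives
$$\bar P(r\ge b_k)<8^{-k-2}\qquad(k\ge0).$$
Under (b) we take $b_k=b^{k+1}$ and $\delta=\alpha-1$. Under (b′) we take $b_k=b^{\sqrt{k+1}}$ and $\delta=\sqrt{k+1}$.

Choose functions $0\le\psi_0\le\psi_1\le\dots\le1$, converging to one everywhere, such that $\psi_k$ vanishes outside $\{r<b_k\}$ and $\int(1-\psi_k)\,d\bar P<8^{-k-2}$. In general we use the indicators of these sets. When $p$ is continuous the sets are open, and we choose the $\psi_k$ smooth with compact support. Put $\chi_0=\psi_0$ and $\chi_k=\psi_k-\psi_{k-1}$. Then $\int\chi_k\,d\bar P\le8^{-k-1}$ for $k\ge1$.

*The latent model.* We need a model $Q$ on $\mathbb R^2$, a partition $W_1,\dots,W_K$ of the plane, and a locally finite family of disjoint sets $A_{y,k}\subset W_y$ $(k\ge1)$ such that, for $y'\ne y$,
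$$Q_y(A_{y,k})\ge4^{-k-1},\qquad Q_{y'}(A_{y,k})\le\frac{Q_y(A_{y,k})}{4Kb_k},\qquad Q_y(W_y)\ge1-\frac1{8Kb_0}.\tag{1}$$
Let $\xi_1,\xi_2$ be independent standard Gaussians. Put $T(t)=\Pr(|\xi_1|\ge t)$, and define $t_k$ by $T(t_k)=2^{-k}$. Since $T$ is log-concave and $T(0)=1$, we have $T(Rt)\le T(t)^R$ for $R\ge1$. In particular $t_{k+1}\le2t_k$.

Under (b), let $Z=(R^y\xi_1,R^{-y}\xi_2)$ in class $y$, and put
$$A_{y,k}=\{z:\ R^{-y}|z_1|\text{ and }R^y|z_2|\text{ lie in }[t_k,t_{k+1})\}.$$
Let $W_y=\{R^{2y-1}\le|z_1/z_2|<R^{2y+1}\}$, with all remaining points added to $W_1$. For $R\ge2$ we have $A_{y,k}\subset W_y$. Also $Q_y(A_{y,k})=4^{-k-1}$ and $Q_{y'}(A_{y,k})\le T(Rt_k)\le2^{-kR}$, while $Q_y(W_y)\to1$ as $R\to\infty$. So (1) holds for all large $R$.

Under (b′), let $Q_y=\mathcal N(Ru_y,\mathrm{Id})$, where $u_y$ is the unit vector at angle $2\pi y/K$. Let the $W_y$ be the Voronoi cells of the means, and put
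$$A_{y,k}=\{(R+t)u_y+t'u_y^\perp:\ t_k\le t<t_{k+1},\ |t'|<t_1\}.$$
Then $Q_y(A_{y,k})=2^{-k-3}$. Put $\gamma=1-\cos(2\pi/K)$ and take $R\ge1/\gamma$. Since $t_1<1$, on $A_{y,k}$ we have
$$\log(g_y/g_{y'})\ge R\big((R+t_k)\gamma-1\big)\ge R\gamma t_k.$$
As $t_k/\sqrt{k+1}$ is bounded away from zero for $k\ge1$, (1) again holds for large $R$.

*The link.* For $k\ge1$, Lemma 8 gives $\chi_kp=\sum_yc_{y,k}\,Q(A_{y,k})$, where $c_{y,k}\ge0$ is positive exactly where $\chi_k$ is. Moreover,
$$m_{y,k}:=\int c_{y,k}\le4^{k+1}8^{-k-1}\le\tfrac14 .$$
Put $\theta_{y,k}=m_{y,k}1_{A_{y,k}}$ and $\nu_{y,k}=c_{y,k}/m_{y,k}$, omitting states of mass zero. These states produce $(1-\chi_0)p$.

Let $\theta_{y,0}=1_{W_y}-\sum_{k\ge1}\theta_{y,k}$, which is at least $\frac341_{W_y}$. By (1), the $y$th entry of $v_{y,0}$ is at least $1/2$, and its other entries are at most $1/(8Kb_0)$. So Lemma 8 gives $\chi_0p=\sum_yv_{y,0}\nu_{y,0}$, with $\nu_{y,0}\ge0$ positive exactly where $\chi_0$ is. Integrating $p=\sum_av_a\nu_a$ and using $\sum_av_a=\mathbf 1$, we get
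$$\sum_y\Big(\int\nu_{y,0}-1\Big)v_{y,0}=0.\tag{2}$$
The $v_{y,0}$ are independent, so each $\nu_{y,0}$ is a probability density, and we have a link.

*The Borel mapping.* The kernel $z\mapsto\sum_a\theta_a(z)\nu_a$ is constant on each set $E$ of a countable partition of the plane. The range of a finite non-atomic $\mathbb R^K$-valued measure is convex (Lyapunov, 1940), so every Borel set can be halved under all $Q_y$ at once. Repeated halving gives the binary digits of a function $E\to[0,1]$ that is uniformly distributed under every $Q_y(\cdot\mid E)$. Every distribution on $\mathbb R^n$ is a Borel image of the uniform one. This proves (c).

*The regular mapping.* If $p$ is smooth and positive, the link is smooth. It stays so if we append independent Gaussian variables $Z_3,\dots,Z_q$, which the $\theta_a$ ignore. Now apply Theorem 6 and Example 7.

*The continuous mapping.* Peano's curve $\varpi:[-\frac12,\frac12]\to[-\frac12,\frac12]^n$ is continuous and preserves Lebesgue measure (Milne, 1980). Its ternary definition gives $\varpi(3^{-n}t)=(-1)^{n-1}\varpi(t)/3$. This relation extends it to a continuous measure-preserving mapping $\mathbb R\to\mathbb R^n$. If $p$ is continuous and positive, the functions $p_y\circ\varpi$ are continuous positive densities on $\mathbb R$. They have the same Rényi divergences as the $P_y$, and $\varpi$ carries them to $P$. Apply the construction above and the last part of Theorem 6 to them, with $q=2$, and compose with $\varpi$. □

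**Proof of Theorem 4:** For $x_0\in\mathbb R^n$, the vectors $w_k=p(x_0)+\epsilon\,p_k(x_0)\mathbf e_k$ form a basis with sum $(K+\epsilon)p(x_0)$. So $p(x)$ has positive coordinates in this basis for $x$ near $x_0$. Take a smooth, locally finite partition of unity $(\chi_j)$, with non-empty compact supports, subordinate to these neighbourhoods. Let $(w_{jk})_k$ be the basis belonging to $\chi_j$, and write $\chi_jp=\sum_kc_{jk}w_{jk}$. Put
$$m_{jk}=\int c_{jk},\qquad v_{jk}=m_{jk}w_{jk},\qquad\nu_{jk}=c_{jk}/m_{jk}.$$

Number the pairs $(j,k)$ by $a\in\mathbb Z$. Let $\omega$ be a smooth probability density supported in $(0,1)$. Choose a smooth $\gamma>0$ with $\gamma_a:=\int_a^{a+1}\gamma\le\epsilon\min_yv_a(y)$. Give $Z_1$ the vector of densities
$$\gamma(z)\mathbf 1+\sum_a(v_a-\gamma_a\mathbf 1)\,\omega(z-a).$$
These are smooth and positive, and their integral over $[a,a+1)$ is $v_a$. So $\theta_a=1_{\{a\le z_1<a+1\}}$ defines a smooth link, and Theorem 6 gives $f$.

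Define $\kappa$ as follows. Given $x$, draw $j$ with probability $\chi_j(x)$, and then $k$ with probability proportional to $m_{jk}$. With $a=(j,k)$, draw $Z_1$ from $\omega(\cdot-a)$, and draw the other coordinates as standard Gaussians. For fixed $j$ and $y$, the numbers $w_{jk}(y)$ differ by a factor of at most $1+\epsilon$. So in class $y$ the state $a$ has probability at least $(1-\epsilon)v_a(y)$. Under both $\kappa P_y$ and $Q_y$, the density of $Z_1$ is therefore at least $(1-\epsilon)\sum_av_a(y)\omega(\cdot-a)$. This function has mass $1-\epsilon$, which proves the bound. □

**Proof of Theorem 5:** If the mappings exist, then $\inf_\kappa\max_y\|\kappa Q_y-P_y\|_{TV}=0$. For finitely many distributions on Euclidean spaces this infimum is attained, by the randomization theorem (Torgersen, 1991). Hence $P=\kappa Q$.

Conversely, let $P=\kappa Q$ and fix $\epsilon$. We construct a smooth link from $g$ to $p^\epsilon=(1-\epsilon)p+\epsilon\bar p\mathbf 1$, where $\bar p=\frac1K\sum_yp_y$. The entries of $p^\epsilon$ differ by a factor of at most $b=K/\epsilon$.

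By hypothesis there is a locally finite family of disjoint balls $A_{y,k}$ $(k\ge1)$ on which $g_{y'}\le g_y/(4Kb)$ for $y'\ne y$. By Lemma 8 the vectors $Q(A_{y,1})$ form a basis, and one of them can be exchanged for $\mathbf 1$. The other $K-1$ balls and the complement of their union therefore form a partition $W_1,\dots,W_K$ for which the $Q(W_y)$ are a basis with sum $\mathbf 1$.

Let $0<\eta<\epsilon$. Choose a smooth partition of unity $\chi_0,\chi_1,\dots$ on $\mathbb R^n$, with compact supports, such that
$$K\int\chi_k\bar p\le\eta\,2^{-k}\min_yQ_y(A_{y,k})\qquad(k\ge1).$$
As in the proof of Theorem 2, states $(y,k)$ with $\theta_{y,k}\le\eta1_{A_{y,k}}$ produce $(1-\chi_0)p^\epsilon$.

Next write $\chi_0$ as a finite sum of non-zero smooth functions $\zeta_j\ge0$, such that each entry of $p/\bar p$ varies by at most $\eta$ on each support. Add states with
$$\theta_j(z)=(1-\epsilon)\int\zeta_j(x)\,\kappa(z,dx),\qquad\nu_j=\zeta_j\bar p\Big/\int\zeta_j\bar p .$$
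Then $v_j=(1-\epsilon)\int\zeta_jp$. The part of $p^\epsilon$ not yet produced is
$$\chi_0p^\epsilon-\sum_jv_j\nu_j=\chi_0\bar p\,(\epsilon\mathbf 1+\Delta),\qquad\|\Delta\|_\infty\le\eta.\tag{3}$$

The unused weight $\theta=1-\sum\theta_j-\sum\theta_{y,k}$ is at least $\epsilon-\eta$, and $\int|\theta-\epsilon|\,g_y\le2\eta$ for every $y$. Put $\theta_{y,0}=\theta1_{W_y}$. Then $v_{y,0}$ is within $2\eta$ of $\epsilon Q(W_y)$ in each entry. For small $\eta$ these vectors form a basis in which $\epsilon\mathbf 1+\Delta$ has positive coordinates. So (3) equals $\sum_yv_{y,0}\nu_{y,0}$, with smooth $\nu_{y,0}\ge0$ that are positive exactly where $\chi_0$ is. By (2) they have mass one. The link is smooth, and Theorem 6 applies. □

## Appendix B: Elimination of the mixture variable

We use two classical ideas. Solving for one coordinate at a time, and passing errors along chains of cubes, come from Moser (1965). Permuting small cubes is a standard device for approximating mappings by diffeomorphisms (see Brenier & Gangbo, 2003).

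For a smooth mapping $S$ with $\det DS\ge0$, put $S^*h=(h\circ S)\det DS$. If $S$ is a diffeomorphism, $S^*g$ is the density of $S^{-1}(Z)$. Let $\mathcal D$ denote the smooth compactly supported functions. Convergence in $\mathcal D$ means uniform convergence of all derivatives, with supports in a fixed compact set. Since $F$ is a submersion, $F_\#$ maps $\mathcal D$ continuously into $\mathcal D$.

Fix a smooth function $\tau$ supported in $(-\frac12,\frac12)$, with $\tau(u)=u$ for $|u|\le\frac18$ and $\tau'<1$ elsewhere. The staircase $s(u)=u-\sum_{m\in\mathbb Z}\tau(u-m)$ is non-decreasing and fixes the integers. On $[0,1]$ its derivative is positive exactly in the interior of $I$. So $\beta(u)=\prod_is'(u_i)$ is a probability density on $I^q$, and $\beta_B=(\pi_B)_\#\beta$ is a smooth density supported on $B$. Put $J=[\frac14,\frac34]$, and call $\pi_B(J^q)$ the *core* of $B$.

**Lemma 9.** *Let $q\ge2$, and let $(\iota_j)$ and $(\iota'_j)$ be sequences of smooth orientation-preserving embeddings $I^q\to\mathbb R^q$. Suppose that within each sequence the images are disjoint and locally finite. Then some diffeomorphism $\Psi$ of $\mathbb R^q$ satisfies $\Psi\circ\iota_j=\iota'_j$ for all $j$.*

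**Proof:** By the disc theorem (Palais, 1960), two orientation-preserving embeddings of a closed $q$-ball in a connected open subset of $\mathbb R^q$ differ by a diffeomorphism with compact support in that set. The same holds for cubes, since an embedding of a cube extends to a slightly larger rounded cube.

Apply this in disjoint neighbourhoods of the cubes of each sequence, to shrink each cube around an interior point. By choosing these points distinct, we may assume that the cubes of both sequences are all disjoint.

For $r>0$, remove from $\mathbb R^q$ the closed ball of radius $r$ and all cubes that meet it. Let $\Omega_r$ be the unbounded component of what remains, and put $\Omega_0=\mathbb R^q$. Choose $r_j\to\infty$ such that $\Omega_{r_j}$ contains the $j$th pair of cubes. Removing all other cubes leaves $\Omega_{r_j}$ open and connected, because $q\ge2$. The disc theorem gives a diffeomorphism $\Psi_j$, supported in this set, with $\Psi_j\circ\iota_j=\iota'_j$.

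The supports are compact and locally finite. Choose radii $\rho_k\uparrow\infty$ such that any support meeting the closed ball of radius $\rho_k$ lies in the open ball of radius $\rho_{k+1}$. Group the $\Psi_j$ by the first of these closed balls that their support meets, and compose each finite group. The even groups have disjoint, locally finite supports, so together they define a diffeomorphism. So do the odd groups. The composition of the two is the required $\Psi$, since each $\Psi_j$ fixes all cubes outside the $j$th pair. □

**Lemma 10.** *Let $v_1,\dots,v_K$ be a basis of $\mathbb R^K$, and let $B$ be a cube. There are $m$ and $\epsilon>0$ with the following property. Let $H_k:I^q\to\mathbb R^K$ be smooth with $\|H_k-v_k\beta\|_{C^m}\le\epsilon$. Let $e:\mathbb R^n\to\mathbb R^K$ be smooth and supported in the core of $B$, with $\int e=0$ and $\|e\|_{C^m}\le\epsilon$. Then there are diffeomorphisms $\phi_k$ of $I^q$, equal to the identity outside $J^q$, such that*
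$$(\pi_B)_\#\sum_k(\phi_k^*H_k-H_k)=e.$$
*If $n=1$, it suffices that $e$ be continuous with $\|e\|_{C^0}\le\epsilon$, and the $\phi_k$ are then $C^1$.*

**Proof:** We may take $B=I^n$. It is enough to consider a sequence of data converging in $C^\infty$ to $H_k=v_k\beta$, $e=0$, and to solve the problem for all late terms.

We proceed in stages $i=1,\dots,n$. At the start of stage $i$, the marginal of $e$ on $u_{<i}=(u_1,\dots,u_{i-1})$ is zero. For $i=1$ this is the hypothesis $\int e=0$. Let $E(u_{\le i})$ be the primitive in $u_i$, starting from zero, of the marginal of $e$ on $u_{\le i}$. Then $E$ is supported in $J^i$.

Fix a non-zero smooth function $0\le\rho(u_{>i})\le1$ supported in $J^{q-i}$, with $\rho=1$ if $i=q$. Consider the following equation for $\psi\in\mathbb R^K$:
$$\sum_k\int\!\!\int_{u_i}^{u_i+\rho(u_{>i})\psi_k}H_k(u_{<i},r,u_{>i})\,dr\,du_{>i}=E(u_{\le i}).\tag{4}$$
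The left side vanishes at $\psi=0$. The columns of its derivative there converge to $v_k\int\rho\beta\,du_{>i}$, so this derivative is uniformly invertible on a neighbourhood of $J^i$. By the inverse function theorem with parameters, (4) eventually has a unique small solution $\psi(u_{\le i})$. The solution is smooth, vanishes where $E$ does, and tends to zero in $C^\infty$. Extend it by zero.

The mappings $\phi_k(u)=u+\rho(u_{>i})\psi_k(u_{\le i})\mathbf e_i$ are then eventually diffeomorphisms, equal to the identity outside $J^q$. Differentiating (4) in $u_i$ shows that $\sum_k(\phi_k^*H_k-H_k)$ has the same marginal on $u_{\le i}$ as $e$. Subtract its image under $\pi_B$ from $e$, and replace each $H_k$ by $\phi_k^*H_k$. The new data have the same limits, and the new $e$ is supported in $J^n$ with zero marginal on $u_{\le i}$. After stage $n$ we have $e=0$, and we compose the stages.

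For $n=1$ there is only one stage. If $e\to0$ uniformly, then $E\to0$ and $\psi\to0$ in $C^1$, which is all that this stage needs. □

**Proof of Theorem 6:**

*Step 1: control states.* By (L3) there is a locally finite family of cubes $B_1,B_2,\dots$ whose open cores cover $\mathbb R^n$, such that on each $B_j$ there are $K$ positive densities $\nu_a$ with independent $v_a$. By (L1), each $a$ is used for only finitely many $j$. Write $\nu_a$ as a convex combination of the corresponding $\beta_{B_j}$, with small positive weights, and one further density. Split $\theta_a$ in the same proportions. Then split each new $\theta$ into its parts inside and outside a large ball.

The result is a link satisfying (L1) and (L2). It has distinct *control states* $(j,k)$ such that $\nu_{j,k}=\beta_{B_j}$, the support of $\theta_{j,k}$ is bounded, and $v_{j,1},\dots,v_{j,K}$ is a basis. Let $m_j$ and $\epsilon_j$ be the constants of Lemma 10 for this basis and $B_j$.

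*Step 2: tolerances.* Fix a smooth probability density $\omega$ supported in the open core of $B_1$. There are continuous linear operators $\Pi_j$ on $\mathcal D$ with
$$e=\Big(\int e\Big)\omega+\sum_j\Pi_je,$$
where $\Pi_je$ is supported in the core of $B_j$ and has integral zero. To construct them, split $e$ by a fixed partition of unity subordinate to the open cores. Join each core to the first by a fixed finite chain of overlapping open cores, with smooth probability densities $\omega_1,\dots,\omega_r$ in the overlaps. For a piece $\tilde e$ with integral $\mu$, use
$$\tilde e-\mu\omega=(\tilde e-\mu\omega_1)+\mu(\omega_1-\omega_2)+\dots+\mu(\omega_r-\omega),$$
and collect the terms by core.

On functions supported in a given compact set, only finitely many $\Pi_j$ are non-zero. Hence
$$\|e\|_l=\|e\|_{L^1}+\sum_j\epsilon_j^{-1}\|\Pi_je\|_{C^{m_j+l}}\qquad(l\ge1)$$
is a continuous norm on $\mathcal D$. Suppose that functions $e_l\in\mathcal D$ satisfy
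$$\|e_l\|_l\le2^{-l}\ \text{ for all }l,\qquad\sum_l\int e_l=0.\tag{5}$$
Then each series $e^j=\sum_l\Pi_je_l$ converges in $C^\infty$, its sum satisfies the hypotheses of Lemma 10 for $B_j$, and $\sum_je^j=\sum_le_l$.

*Step 3: coarse cuts.* A *slit* is a mapping
$$z\mapsto z-t\,\chi(z_{-i})\,N^{-1}\tau\big(N(z_i-c)\big)\,\mathbf e_i,\qquad0\le t\le1,$$
where $0\le\chi\le1$ is a smooth compactly supported function of the coordinates other than $z_i$. For $t<1$ it is a compactly supported diffeomorphism. For $t=1$ its Jacobian is non-negative, and it vanishes near the points of $\{z_i=c\}$ around which $\chi=1$. Each slit below has its own parameter. We write $\mathbf t$ for the family of parameters, and $\mathbf t=1$ when all of them equal one.

Take all slits with $N=1$, $1\le i\le q$ and $c\in\mathbb Z$, where $\chi$ runs through the integer translates of one function that equals one on $[-2,2]^{q-1}$. Each slit preserves every closed unit cell of the integer grid and each of its faces. Each cell meets only finitely many supports. So the composition $S'_{\mathbf t}$ of these slits, in a fixed order, is well defined and smooth.

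At $\mathbf t=1$ the Jacobian of the composition vanishes near every face. Hence $h=(S'_1)^*g$ is a sum $\sum_{l\ge1}h_l$, where $h_l$ is smooth and has compact support in the interior of the $l$th cell. Letting the parameters tend to one in the change of variables formula gives $(S'_1)_\#h=g$. We replace each $\theta_a$ by $\theta_a\circ S'_1$. Then $v_a=\int\theta_ah$, and
$$p=\sum_lp^{(l)},\qquad p^{(l)}=\sum_a\Big(\int\theta_ah_l\Big)\nu_a.$$
The last sum is finite by (L2).

*Step 4: fine cuts.* Fix $l$. Each $\nu_a$ can be approximated in $\mathcal D$ by convex combinations of densities $\beta_B$: mollify, take Riemann sums, and normalize. Do this for the non-control states in $p^{(l)}$, and split their $\theta_a$ accordingly. On the cell we obtain finitely many weights $\theta'_a$ with sum one, and cubes $B'_a$, such that
$$\Big\|\sum_a\Big(\int\theta'_ah_l\Big)\beta_{B'_a}-p^{(l)}\Big\|_l<2^{-l-1}.$$
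The control states are left unchanged.

Choose a closed cube $C$ in the interior of the cell, with the support of $h_l$ in the interior of $C$. For large $N$, compose the slits, in all directions, whose hyperplanes $\{z_i=c\}$ with $c\in N^{-1}\mathbb Z$ meet $C$. Choose their cutoffs equal to one on the projections of $C$, and such that the slits are supported inside the cell.

The composition moves each coordinate by at most $1/N$. At parameter one it equals $z\mapsto(N^{-1}s(Nz_i))_i$ near the support of $h_l$. The pull-back of $h_l$ is therefore supported in the disjoint *small cubes* $z_0+I^q/N$ of the cell, where $z_0\in N^{-1}\mathbb Z^q$. In the coordinates $z=z_0+u/N$, its density on such a cube is
$$N^{-q}h_l\big(z_0+s(u)/N\big)\beta(u)=N^{-q}h_l(z_0)\beta(u)+O(N^{-q-1}).\tag{6}$$
Here $s$ acts on each coordinate. The estimate holds in every fixed $C^m$ norm, uniformly in $z_0$.

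Label the small cubes independently, giving the label $a$ with probability equal to the average of $\theta'_a$ over $z_0+[0,1/N]^q$. The sum of $N^{-q}h_l(z_0)$ over the cubes with label $a$ has mean $\int\theta'_ah_l+O(1/N)$ and variance $O(N^{-q})$. So there are labellings for which the sum $H_{l,a}$ of the densities (6) with label $a$ converges in $C^\infty$ to $(\int\theta'_ah_l)\beta$, for every $a$, as $N\to\infty$.

Fix $N$ and a labelling such that
$$e'_l=\sum_a(\pi_{B'_a})_\#H_{l,a}-p^{(l)}\quad\text{satisfies}\quad\|e'_l\|_l\le2^{-l-1}.$$
We also require that, for each control state $a=(j,k)$ present in the cell, $H_{l,a}$ is within $2^{-l-1}\epsilon_j$ of its limit in $C^{m_j}$.

Do this in every cell, and let $S''_{\mathbf t}$ be the resulting mapping. Put $S_{\mathbf t}=S'_{\mathbf t}\circ S''_{\mathbf t}$. This is a diffeomorphism whenever all parameters are below one.

*Step 5: moving the pieces and closing the cuts.* For each small cube choose a sheet $\iota$ over the cube $B'_a$ of its label. Since $F$ has remote sheets, we can choose them disjoint and locally finite. Lemma 9 gives a diffeomorphism $\Psi$ with $\Psi(z_0+u/N)=\iota(u)$ for every small cube. Put $G_{\mathbf t}=(S_{\mathbf t}\circ\Psi^{-1})^*g$. By construction,
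$$F_\#G_1=p+\sum_le'_l\quad\text{in }L^1.$$

Let $H_{j,k}(\mathbf t)$ be the sum of $\iota^*G_{\mathbf t}$ over the sheets with the control label $(j,k)$. There are finitely many of these, because $\theta_{j,k}$ has bounded support. Step 4 gives $\|H_{j,k}(1)-v_{j,k}\beta\|_{C^{m_j}}\le\epsilon_j/2$.

Take a smooth, locally finite partition of unity $(\zeta_l)$ on $\mathbb R^q$ with compact supports, and put $e''_l=F_\#\big(\zeta_l(G_{\mathbf t}-G_1)\big)$. Consider the requirements
$$\|e''_l\|_l\le2^{-l-1},\qquad\|H_{j,k}(\mathbf t)-v_{j,k}\beta\|_{C^{m_j}}\le\epsilon_j.\tag{7}$$
All slits preserve the unit cells. Hence on a compact set $G_{\mathbf t}$ depends smoothly on finitely many parameters, and each parameter affects $G_{\mathbf t}$ only on a compact set. So each requirement in (7) holds once finitely many parameters are close enough to one, and each parameter occurs in finitely many requirements. We can therefore satisfy all of (7) with every parameter below one.

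Fix such a $\mathbf t$. Then $G=G_{\mathbf t}$ is the density of $\Psi(S_{\mathbf t}^{-1}(Z))$, and
$$F_\#G=p+\sum_le_l,\qquad e_l=e'_l+e''_l.$$
Both $F_\#G$ and $p$ have integral $\mathbf 1$, so (5) holds.

*Step 6: exact correction.* For each $j$, apply Lemma 10 to the functions $H_{j,k}(\mathbf t)$ and $-e^j$, obtaining diffeomorphisms $\phi_{j,k}$. Let $\Xi=\iota\circ\phi_{j,k}\circ\iota^{-1}$ on every sheet with label $(j,k)$, and let $\Xi$ be the identity elsewhere. The sheets are disjoint and locally finite, and each $\phi_{j,k}$ is the identity near the boundary of $I^q$. So $\Xi$ is a diffeomorphism, and
$$F_\#(\Xi^*G)=F_\#G-\sum_je^j=p.$$
Thus $\Phi=\Xi^{-1}\circ\Psi\circ S_{\mathbf t}^{-1}$ has the required property.

If $n=1$ and the $\nu_a$ are only continuous, the errors $e_l$ are continuous with compact support. In Step 2 we then use the $C^0$ norm in place of $C^{m_j+l}$, and in Step 4 we approximate the $\nu_a$ uniformly. The last part of Lemma 10 gives a $C^1$ diffeomorphism $\Xi$, and nothing else changes. □
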